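# Rapid Fault Reconstruction Using a Least-Squares Bank of Observers: A Sharp $n\log n$ Bound for Linear Time-Invariant Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far least-squares adaptation can be from the best possible reconstruction of states and faults under amplitude-bounded unknown inputs and noise. The plant is continuous-time, linear, time-invariant and observable, of order $n$, with unknown initial state and known amplitude bounds. A bank of $n+1$ linear observers with a common Riccati gain is merged by unweighted least squares, which amounts to a Kalman filter without a prior. At every time, its worst-case error is within a factor $O(n\log n)$ of that of every linear or nonlinear estimator. The factor depends on $n$ alone, and an example shows that its order is exact. Storing $n$ past values of the adaptive weights also gives a fault detector without false alarms. After an initial healthy interval, it reacts no later than the ideal consistency test run with an amplitude bound enlarged by a polynomial in $n$.

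## I. Introduction

A fault acts on a plant as an unmeasured input, and an estimate of it is useful only if it becomes accurate soon. Sliding Mode Observers (SMOs) are a standard tool for this task [2]. They reject unknown inputs exactly when the output is free of noise and the plant satisfies matching and minimum phase conditions. To shorten their transient, Shakarami, Esfandiari, Suratgar and Talebi [1] start $n+1$ or more observers from different states and merge them by Recursive Least Squares (RLS), following the second level adaptation of [3].

The evidence for speed in [1] is a simulation and a comparison of two upper bounds. It leaves open how close such a bank comes to the fastest possible reconstruction. With noisy sensors this question is precise, since at each time there is a smallest achievable worst-case error. There is also reason to expect a negative answer. Least squares is suited to signals of bounded energy, whereas faults and noise are bounded in amplitude, and the two norms are not equivalent.

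Estimation under amplitude bounds has therefore developed its own methods. Ellipsoidal enclosures were introduced in [4], [5], and exact uncertainty sets are propagated in [6]. For chains of integrators, differentiators with optimal worst-case accuracy are constructed in [7]. For least squares itself, the closest guarantee is that of Hassibi and Kailath [8], who bound the energy amplification of the filtered error by four. The peak gain of a stable system is at most a multiple of its order times its energy gain [9], [10]. That result concerns one fixed transfer function, and does not compare a least-squares transient with the optimal one. In approximation theory, Shadrin [11] proved that the least-squares projection onto splines has a uniform norm bounded independently of the knots. The present problem needs a counterpart for the trajectories of a linear system, which does not appear to be available.

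For observable, continuous-time, Linear Time-Invariant (LTI) plants of order $n$, the contributions are as follows.

I) The least-squares projection onto the trajectories of the plant has norm at most
$$\kappa_n=125\,n\log_2(64n)$$
on $L^p[0,T]$, for all $T>0$ and $1\le p\le\infty$.

II) With unknown initial state, a bank with a Riccati gain and unweighted RLS is within the factor $\kappa_n$ of every estimator. This holds at all times and for all linear functions of the state at once, and a backward pass extends it to the unknown input. No stability, matching or minimum phase condition is needed.

III) The order $n\log n$ is attained by stable single-output plants that satisfy all the assumptions of [1].

IV) With $n$ stored values of its weights and an initial healthy interval, the bank detects faults as early as the ideal test, up to a polynomial enlargement of the amplitude bound.

Section II states the problem and collects the tools. Section III presents the bank, its performance and the detector. Section IV gives the worst-case example, and Section V concludes.

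## II. Problem Statement and Preliminaries

Consider the plant
$$\dot x=Ax+Bu+D\xi,\qquad y=Cx+\eta, \tag{1}$$
where $x\in\mathbb R^n$, $u$ is a known input, $\xi$ is the unknown input and $\eta$ is noise. The matrices are real and constant, and $(A,C)$ is observable. The input and output dimensions and the invariant zeros are arbitrary. Signals are measurable and bounded on bounded intervals.

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|_p$ is the corresponding $L^p$ norm on $[0,T]$. Put $d=(\xi,\eta)$. The main case is $\|d\|_\infty\le1$. Known positive bounds on $\xi$ and $\eta$ separately reduce to this case by rescaling, at the cost of a factor $\sqrt2$ in Theorem 2.

**Definition 1.** An *invisible trajectory* is a pair $(z,v)$ with $\dot z=Az+Dv$. Its *disturbance* is $w=(v,-Cz)$. The space of these disturbances in $L^2[0,T]$ is $\mathcal S_T$. The orthogonal projection onto it is $\Pi_T$, and $R_T=I-\Pi_T$.

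Adding $z$ to $x$ and $w$ to $d$ does not change $y$.

**Definition 2.** A *target* is a linear map $\mathcal L$ from trajectories $(x,\xi)$ on $[0,T]$ to a normed space. An *estimator* is any function of the record $(u,y)$ on $[0,T]$. Its worst-case error in estimating $\mathcal L(x,\xi)$ is taken over $x(0)\in\mathcal K$ and $\|d\|_p\le1$, for the given $u$. The infimum of this error over all estimators is $\rho_p(\mathcal L,T,\mathcal K)$.

Examples of targets are $x(T)$ in any norm, one of its components, and an average of $\xi$. A fault with a bounded derivative can be appended to the state if the enlarged plant is observable. Its current value is then a component of $x(T)$.

For a finite vector or matrix measure $\mu$ on $\mathbb R$, let
$$\|\mu\|_{\mathcal F}=\sup_\omega\Big\|\int e^{-i\omega s}\mu(ds)\Big\|_{\rm op}.$$
Let $\mu\star\nu$ be the image of $\mu(ds)\nu(d\sigma)$ under $(s,\sigma)\mapsto s-\sigma$. Two elementary facts will be used.

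(F1) One has $\|\mu\star\nu\|_{\mathcal F}\le\|\mu\|_{\mathcal F}\|\nu\|_{\mathcal F}$. If one factor has a density $f\in L^2$, then by Plancherel's theorem $\|\mu\star\nu\|_2$ is at most $\|f\|_2$ times the $\mathcal F$-norm of the other.

(F2) Multiplication by a *tent* $(1-|s-s_0|/c)_+$ does not increase the $\mathcal F$-norm, since a tent is the Fourier transform of a function of $L^1$ norm one.

The first lemma is a local form of the Hankel operator argument of [9], [10].

**Lemma 1.** Suppose that on a bounded open interval $\mathcal I$ the vector measure $\mu$ has density $f(s)=C_1e^{A_1s}x_1$, with $A_1$ of size $N$. Then $\int_{\mathcal I}|f|\le2N\|\mu\|_{\mathcal F}$.

**Proof.** Translate so that $\mathcal I=(0,2c)$. The operator with kernel $f(s+r)$ on $L^2(0,c)$ has rank at most $N$. Up to a reflection it is a compression of convolution by $\mu$, so its norm is at most $\|\mu\|_{\mathcal F}$. Its singular functions are continuous, so the expansion $f(s+r)=\sum_j\sigma_ju_j(s)\overline{v_j(r)}$ holds pointwise. Taking $r=s$ gives $\int_0^c|f(2s)|\,ds\le\sum_j\sigma_j\le N\|\mu\|_{\mathcal F}$. $\square$

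**Lemma 2 (Schur [12], transferred to the half-plane).** Let $f$ be analytic in the right half-plane and real on the positive axis, with $\sup|f|<1$. For every $z_0>0$ and integer $l\ge1$, there is a real, stable, rational all-pass function of degree $l$ with the same first $l$ Taylor coefficients at $z_0$ as $f$.

## III. The Main Results

### A. Structure of the Observer Bank

By observability, the equation
$$AP+PA^T+DD^T-PC^TCP=0 \tag{2}$$
has a real symmetric solution [13]. Fix one and put $A_0=A-PC^TC$. The bank consists of the observers
$$\dot{\hat x}_i=A\hat x_i+Bu+PC^T(y-C\hat x_i),\qquad i=1,\dots,n+1, \tag{3}$$
with affinely independent initial states. Let $E$ have the columns $\hat x_i-\hat x_{n+1}$, $i\le n$, and define
$$\hat\alpha(T)=\Big(\int_0^TE^TC^TCE\Big)^{-1}\int_0^TE^TC^T(y-C\hat x_{n+1}),$$
$$\hat x_o(T)=\hat x_{n+1}(T)+E(T)\hat\alpha(T),\qquad \hat\theta(T)=\hat x_{n+1}(0)+E(0)\hat\alpha(T). \tag{4}$$
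The inverse exists for $T>0$ because $E(t)=e^{A_0t}E(0)$ and $(A_0,C)$ is observable.

This is the architecture of [1] with three choices: the gain comes from (2), the switching term is omitted, and the initial RLS covariance tends to infinity. As in the RLS law of [1], the weights are unconstrained.

Let $\hat x^\theta$ be the solution of (3) starting from $\theta=\hat\theta(T)$. On $[0,T]$ define
$$\dot\lambda=-A_0^T\lambda-C^T(y-C\hat x^\theta),\qquad\lambda(T)=0,$$
$$x^*=\hat x^\theta+P\lambda,\qquad d_T^*=(\xi^*,\eta^*)=(D^T\lambda,\;y-Cx^*). \tag{5}$$
This backward pass is needed only for targets that involve the past. The next lemma identifies the bank with the least-squares, or Kalman, estimator without a prior. It is a form of classical partitioning and smoothing formulas [14], [15].

**Lemma 3.** The pair $(x^*,d_T^*)$ satisfies (1), with $x^*(0)=\hat\theta(T)$ and $x^*(T)=\hat x_o(T)$. Moreover, $d_T^*=R_Td$.

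**Proof.** The normal equations in (4) read $\int_0^Te^{A_0^Ts}C^T(y-C\hat x^\theta)\,ds=0$, that is, $\lambda(0)=0$. Hence $x^*$ has the stated endpoints. Differentiating (5) and using (2) gives
$$\dot x^*=Ax^*+Bu+DD^T\lambda,\qquad\dot\lambda=-A^T\lambda-C^T\eta^*. \tag{6}$$
Thus (1) holds and $d-d_T^*\in\mathcal S_T$. For any invisible trajectory, $\frac d{dt}\lambda^Tz=d_T^{*T}w$. Integration gives $d_T^*\perp\mathcal S_T$. $\square$

The proof applies to every $d\in L^2$. It also shows that
$$\mathcal S_T^\perp=\{(D^T\lambda,\eta):\ \dot\lambda=-A^T\lambda-C^T\eta,\ \lambda(0)=\lambda(T)=0\}. \tag{7}$$

### B. Performance Investigation

By Lemma 3, the estimation error is an invisible trajectory with disturbance $\Pi_Td$. The task is therefore to bound the amplitude of $\Pi_Td$. Fix $T$ and write $R=R_T$.

With $z=x-x^*$ and $\zeta=(z,\lambda)$, equations (1) and (6) become
$$\dot\zeta=H\zeta+Md,\qquad Rd=Jd+L\zeta,\qquad\lambda(0)=\lambda(T)=0,$$
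where
$$H=\begin{bmatrix}A&-DD^T\\-C^TC&-A^T\end{bmatrix},\quad M=\begin{bmatrix}D&0\\0&-C^T\end{bmatrix},\quad L=\begin{bmatrix}0&D^T\\C&0\end{bmatrix},\quad J=\begin{bmatrix}0&0\\0&I\end{bmatrix}.$$
Every solution of $\dot\zeta=H\zeta$ satisfies
$$\tfrac d{dt}\lambda^Tz=-|L\zeta|^2. \tag{8}$$

Let $U=[I\ \ 0]^T$, $V=[0\ \ I]$ and $\Delta=Ve^{HT}U$. A homogeneous solution with $\lambda(0)=\lambda(T)=0$ has $L\zeta=0$ by (8), and then $z=0$ by observability. Hence $\Delta$ is invertible. With $\Gamma=-U\Delta^{-1}Ve^{HT}$, variation of constants yields
$$(Rd)(t)=Jd(t)+\int_0^Tk(t,s)d(s)\,ds,\qquad k(t,s)=Le^{Ht}(\Gamma+1_{t>s}I)e^{-Hs}M. \tag{9}$$

Since $R$ is self-adjoint, $k(t,s)^T=k(s,t)$ for $t\ne s$. Define the boundary kernels
$$a(s)=k(s,0),\qquad b(s)=k(s,T),$$
extended continuously to $[0,T]$. The identity $JLU=LU$ gives $aJ=a$.

The first identity below is a displacement relation of the Krein–Sobolev type [16]. The second is the key to the paper: a weighted energy of the boundary kernels equals $n$, whatever the plant and the horizon.

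**Lemma 4.** For $t\ne s$,
$$(\partial_t+\partial_s)k(t,s)=a(t)a(s)^T-b(t)b(s)^T. \tag{10}$$
Furthermore,
$$\int_0^T\big(s\,|a(s)|^2+(T-s)\,|b(s)|^2\big)\,ds=n. \tag{11}$$

**Proof.** If $f$ is smooth, so is $\Pi_Tf$, and time invariance gives $(\Pi_Tf)'\in\mathcal S_T$. Hence $\langle Rf',g\rangle=\langle(Rf)',Rg\rangle$. For smooth $f$ and $g$ it follows that
$$\langle Rf',g\rangle+\langle Rf,g'\rangle=\big[(Rf)^TRg\big]_0^T. \tag{12}$$
Taking $f,g$ with disjoint compact supports in $(0,T)$ and integrating by parts proves (10).

Put $S=V^TV$. Direct multiplication gives $ML=SH-HS$. In particular, the jump $LM$ of $k$ across the diagonal has zero trace, so $\operatorname{tr}k(t,t)$ is well defined. Moreover,
$$\operatorname{tr}k(t,t)=\tfrac d{dt}\operatorname{tr}\big(\Gamma e^{-Ht}Se^{Ht}\big).$$
Using $SU=0$ and $VS=V$,
$$\int_0^T\operatorname{tr}k(t,t)\,dt=-\operatorname{tr}\big(\Delta^{-1}Ve^{HT}U\big)=-n. \tag{13}$$

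Next, let $e=(e_1,e_2)$ be a coordinate vector, partitioned like $d$. Then $a(t)e=L\zeta(t)$ for the homogeneous solution $\zeta=e^{Ht}(\Gamma+I)Me$, which has $\lambda(0)=-C^Te_2$ and $\lambda(T)=0$. By (8),
$$\int_0^T|ae|^2=-e_2^TCz(0)=-e^Ta(0)e.$$
The last equality holds because one of $e_1,e_2$ is zero. Summing over $e$ gives $\operatorname{tr}k(0,0)=-\int_0^T|a|^2$. Now (10), extended to the diagonal by continuity, implies
$$\operatorname{tr}k(t,t)=-\int_t^T|a|^2-\int_0^t|b|^2.$$
Integrating and comparing with (13) proves (11). $\square$

Set $h=T/(8n)$. Let $m=J\delta_0+a(s)\,ds$, a measure on $[0,T]$, and let $m_\tau$ be its restriction to $[0,\tau]$.

**Lemma 5.** There is a measure $\tilde m$ on $[0,T]$ that agrees with $m$ on $[0,2h]$ and has $\|\tilde m\|_{\mathcal F}\le3\sqrt2$. Moreover, for $0<\tau\le h$,
$$\|m_\tau\|_{\mathcal F}\le\beta_n:=1+3\sqrt2\,\big(2+\tfrac12\lceil\log_2n\rceil\big).$$

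**Proof.** Let $0<c\le4h$, let $g$ be smooth with support in $(0,c)$, and put $g_r=g(\cdot+r)$. By (12),
$$\tfrac d{dr}\|Rg_r\|_2^2=|(Rg_r)(T)|^2-|(Rg_r)(0)|^2.$$
Here $(Rg_r)(0)=\int m(ds)^Tg(s+r)$ and $(Rg_r)(T)=\int_0^cb(s)^Tg(s+r)\,ds$. Integrating over $[0,c]$ and applying Young's inequality gives
$$\int_0^c\Big|\int m(ds)^Tg(s+r)\Big|^2dr\le\Big(1+\Big(\int_0^c|b|\Big)^2\Big)\|g\|_2^2\le2\|g\|_2^2.$$
The last step uses $(\int_0^c|b|)^2\le cn/(T-c)\le1$, which follows from (11).

By density, the inequality holds for all complex $g\in L^2(0,c)$. Take $g(s)=e^{i\omega s}1_{[0,c]}(s)\,e$ with $|e|=1$, and average the inner integral against $e^{-i\omega r}$ over $[0,c]$. The Cauchy–Schwarz inequality gives
$$\|(1-s/c)_+\,m\|_{\mathcal F}\le\sqrt2.$$
Hence $\tilde m=\big(2(1-\frac s{4h})_+-(1-\frac s{2h})_+\big)m$ has the required properties.

For $0<c\le\tau$, let $\Lambda_c$ equal one on $[0,\tau]$, fall linearly to zero at $\tau+c$, and vanish afterwards. Then $\Lambda_cm=\Lambda_c\tilde m$. On $[0,\infty)$, the function $\Lambda_\tau$ is a sum of two tents, and $\Lambda_c-\Lambda_{c/2}$ is one half times a tent. For $c=2^{-j}\tau$, (F2) therefore gives $\|\Lambda_cm\|_{\mathcal F}\le3\sqrt2(2+j/2)$. With $j=\lceil\log_2n\rceil$, (11) gives
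$$\|\Lambda_cm-m_\tau\|_{\mathcal F}\le\int_\tau^{\tau+c}|a|\le\sqrt{cn/\tau}\le1.\qquad\square$$

**Theorem 1.** For every observable LTI plant (1) of order $n$, every $T>0$ and every $1\le p\le\infty$,
$$\|\Pi_Td\|_p\le\kappa_n\|d\|_p,\qquad\|R_Td\|_p\le\kappa_n\|d\|_p.$$

**Proof.** It suffices to show that
$$\int_0^T|k(s,t)e|\,ds\le\kappa_n-1 \tag{14}$$
for $0<t<T$ and every complex unit vector $e$. Indeed, (14) bounds the integral operator in (9) on $L^1$. Self-adjointness gives the same bound on $L^\infty$, and the Riesz–Thorin theorem gives it on $L^p$. The remaining terms $J$ and $I-J$ have norm at most one.

Time reversal replaces $(A,D)$ by $(-A,-D)$, so one may assume $t\le T/2$. For $r\in(-t,T-t)$ with $r\ne0$, integrate (10) along a diagonal:
$$k(t+r,t)=1_{r>0}\,a(r)+1_{r<0}\,a(-r)^T+\int_{\max(0,-r)}^t\big(a(\sigma+r)a(\sigma)^T-b(\sigma+r)b(\sigma)^T\big)\,d\sigma.$$
After multiplication by $e$, the terms containing $a$ form the density of $m\star(m_t^Te)$ away from $r=0$. Put $\tau=\min(t,h)$ and split
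$$m_t^Te=m_\tau^Te+g,\qquad g=1_{(\tau,t]}\,a^Te.$$
By (11) and the Cauchy–Schwarz inequality, for $0<\delta\le T$,
$$\sqrt T\,\|a1_{(h,T]}\|_2\le\sqrt8\,n,\qquad\Big(\int_h^T|a|\Big)^2\le n\ln(8n),\qquad\Big(\int_0^{T-\delta}|b|\Big)^2\le n\ln\frac T\delta. \tag{15}$$
There are four contributions to (14).

*1) The term containing $b$.* By (11) and (15), it contributes at most
$$\int_0^t|b(\sigma)|\sqrt{n\ln\frac T{t-\sigma}}\,d\sigma\le\sqrt{\frac{2n}T}\,\sqrt{nT}=\sqrt2\,n.$$

*2) The density $F$ of $m\star(m_\tau^Te)$, for $r<h$.* It vanishes for $r<-\tau$. Write $a(s)=Le^{Hs}W$ with $W=(\Gamma+I)M$. On $(0,h)$, $F(r)$ is $Le^{Hr}$ times a constant vector. On $(-\tau,0)$,
$$F(r)=a(-r)^Te+L\phi(r),\qquad\phi(r)=\int_{-r}^\tau e^{H(r+\sigma)}Wa(\sigma)^Te\,d\sigma,$$
and $\phi'=H\phi+Wa(-r)^Te$. Thus, on these two intervals, $F$ is the output of autonomous linear systems of orders $2n$ and $4n$.

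On both intervals $m$ may be replaced by $\tilde m$, since only its values on $[0,2h]$ enter. Lemma 1, (F1) and Lemma 5 bound the contribution by $2(2n+4n)\,3\sqrt2\,\beta_n=36\sqrt2\,n\beta_n$.

*3) The same density, for $r>h$.* Here $m$ may be replaced by $a1_{(h,T]}$. By (F1), (15) and the Cauchy–Schwarz inequality, the contribution is at most $\sqrt8\,n\beta_n$.

*4) The term $m\star g$.* It is zero unless $\tau=h$. Write $m=m_h+a1_{(h,T]}$. The range of $r$ has length $T$, so (F1) and (15) bound the first part by $\sqrt8\,n\beta_n$. Young's inequality and (15) bound the second by $n\ln(8n)$.

The sum is $n\big(40\sqrt2\,\beta_n+\ln(8n)+\sqrt2\big)$. This is at most $n(662+121\log_2n)\le\kappa_n-1$. $\square$

Theorem 1 now gives the comparison with all other estimators.

**Theorem 2.** Consider an observable LTI plant (1) of order $n$. Let $T>0$, $1\le p\le\infty$ and $\|d\|_p\le1$.

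(a) For every initial state and every target,
$$\|\mathcal L(x,\xi)-\mathcal L(x^*,\xi^*)\|\le\kappa_n\,\rho_p(\mathcal L,T,\mathbb R^n).$$
In particular, this holds for the recursive estimate $\hat x_o(T)$ of every linear function of $x(T)$.

(b) Suppose that $x(0)$ is known to lie in a convex set $\mathcal K$, such as the convex hull of the $\hat x_i(0)$. Add to $(x^*,\xi^*)$ any invisible trajectory with $\|w\|_p\le\kappa_n$ that moves $x^*(0)$ into $\mathcal K$. Such a trajectory exists, and for every target the corrected estimate has error at most $2\kappa_n\,\rho_p(\mathcal L,T,\mathcal K)$.

**Proof.** (a) The error $(z,v)=(x-x^*,\xi-\xi^*)$ is invisible, and its disturbance $w=\Pi_Td$ has $\|w\|_p\le\kappa_n$. Let $\bar x$ solve (1) with $d=0$. The two trajectories $\bar x\pm z/\kappa_n$, with disturbances $\pm w/\kappa_n$, are admissible and give the same record. Every estimator errs by at least $\|\mathcal L(z,v)\|/\kappa_n$ on one of them.

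(b) The error in (a) is itself an admissible correction. After any admissible correction, the new error $(z,v)$ has $\|w\|_p\le2\kappa_n$ and $z(0)=x'-x''$ with $x',x''\in\mathcal K$. Repeat the argument with $\bar x(0)=(x'+x'')/2$ and the trajectories $\bar x\pm z/(2\kappa_n)$. Both start in $\mathcal K$ by convexity. $\square$

Thus, for given amplitude bounds, no switching term or other nonlinear device can improve the worst-case error in (a) by more than $\kappa_n$ at any stage of the transient. Theorem 1 also has a consequence for control.

**Corollary 1.** Let $\dot\chi=\mathcal A\chi+\mathcal Bv$ be a controllable LTI system of order $n$, let $\mathcal C$ be any output matrix, and fix $\chi(0)$ and $\chi(T)$. The control minimizing $\|(\mathcal C\chi,v)\|_2$ minimizes $\|(\mathcal C\chi,v)\|_p$ within the factor $\kappa_n$, for every $1\le p\le\infty$.

**Proof.** Take $(A,C,D)=(-\mathcal A^T,-\mathcal B^T,\mathcal C^T)$. By (7), the feasible pairs $(\mathcal C\chi,v)$ form a coset of $\mathcal S_T^\perp$. The quadratic optimum is the image of any one of them under $\Pi_T$. $\square$

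Time invariance cannot be dropped from Theorem 1. For $n=1$, $A=D=0$ and $C(t)=1/(1+t)$, the $L^\infty$ norm of $\Pi_T$ is at least $\|C\|_\infty\|C\|_1/\|C\|_2^2\ge\ln(1+T)$.

### C. Fault Detection

In this subsection the record $(u,y)$ is arbitrary, and the plant is called healthy while $|d|\le1$. The norm $\|\cdot\|_\infty$ is the ordinary supremum. Theorem 1 remains valid for it because $R_Td-Jd$ is continuous.

Let $\gamma(t)$ be the infimum of $\|d\|_\infty$ over all solutions of (1) that reproduce the record on $[0,t]$. The ideal test raises an alarm when $\gamma(t)>1$. A detector without false alarms must remain silent while $\gamma(t)<1$. Lemma 3 and Theorem 1 give
$$\gamma(t)\le\|d_t^*\|_\infty\le\kappa_n\gamma(t). \tag{16}$$

Evaluating the middle term by (5) requires the whole record. The current residual $r_o=y-C\hat x_o$ is not a substitute. For $A=D=0$, $C=1$ and $y=\ln(1+t)$, one has $|r_o|\le1$, while $\gamma(t)=\frac12\ln(1+t)$. The missing information lies in the drift of the adaptive weights.

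To see this, subtract the equations (6) for two horizons $c\le t$. Since $\lambda(0)=0$ for both,
$$d_t^*(s)-d_c^*(s)=-Le^{Hs}U\big(\hat\theta(t)-\hat\theta(c)\big),\qquad0\le s\le c. \tag{17}$$
Define $N_c(\theta)=\max_{0\le s\le c}|Le^{Hs}U\theta|$. For $c>0$ this is a norm, by observability. It is continuous and nondecreasing in $c$, and depends only on the model.

The following lemma shows that $n$ stored values control the drift from every past time. Its division of time into epochs of geometric growth follows an idea from streaming geometry [17].

**Lemma 6.** Let $(N_t)_{t\ge t_0}$ be a continuous nondecreasing family of norms on $\mathbb R^n$. There are $n$ locally finite partitions of $[t_0,\infty)$ into closed intervals with the following property. Suppose that a function $\theta$ on $[t_0,t]$ satisfies $N_c(\theta(t')-\theta(c))\le1$ whenever $t'\le t$ lies in one of these intervals with left endpoint $c$. Then
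$$N_s(\theta(t)-\theta(s))\le K_n\qquad(t_0\le s\le t),$$
where $K_n=O(n^3\log(2n))$ depends only on $n$.

**Proof.** Successively finer partitions $\mathcal J_0,\dots,\mathcal J_n$ will be built. Each $\mathcal I\in\mathcal J_j$, with left endpoint $c$, carries a $j$-dimensional subspace $\mathcal V$ on which $N_{t'}\le2nN_c$ for all $t'\in\mathcal I$. Start with the whole half-line and $\mathcal V=\{0\}$. The partitions in the statement are $\mathcal J_1,\dots,\mathcal J_n$.

*Construction.* Let $\mathcal I\in\mathcal J_j$ with $j<n$, and let $\bar N_s$ be the quotient norms modulo $\mathcal V$. Divide $\mathcal I$ into epochs. An epoch starting at $s$ ends at the first $s'$ with $\bar N_{s'}\ge2\bar N_s$ on every vector, or at the end of $\mathcal I$.

By compactness and continuity, some $w\notin\mathcal V$ satisfies $\bar N_{t'}(w)\le2\bar N_s(w)$ throughout the epoch. Put $\mathcal V'=\mathcal V+\mathbb Rw$. Any $x\in\mathcal V'$ can be written as $x'+v$ with $v\in\mathcal V$ and $N_{t'}(x')\le2N_s(x)$. Then $N_s(v)\le3N_s(x)$, so throughout the epoch
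$$N_{t'}\le(2+6n)N_s\le8nN_s\quad\text{on }\mathcal V'. \tag{18}$$

Divide the epoch into children. A child starting at $c'$ ends when $N_{t'}/N_{c'}$ first reaches $2n$ on some vector of $\mathcal V'$, or at the end of the epoch. The children, each with its subspace $\mathcal V'$, form $\mathcal J_{j+1}$. Local finiteness follows from continuity.

To count the children, consider the largest absolute determinant of a basis of functionals on $\mathcal V'$ that are bounded by $N_{t'}$. When the ratio reaches $2n$, some functional bounded by the new norm has old dual norm at least $2n$. One of its coordinates in an old maximizing basis is then at least two in modulus, so an exchange doubles the determinant. By (18), an epoch has at most $Q=1+n\log_2(8n)$ children.

*One level.* Let $s'$ be the left endpoint of a child of $\mathcal I$, and let $t'\in\mathcal I$ with $s'\le t'\le t$. The vector $\delta=\theta(t')-\theta(s')$ is a sum of increments over consecutive children, the last possibly incomplete. An increment in the epoch of the first child has $\bar N_{s'}$-norm at most one. An increment in the $i$th following epoch has $\bar N_{s'}$-norm at most $2^{1-i}$.

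Hence $\delta=\delta'+v$ with $N_{s'}(\delta')\le3Q$ and $v\in\mathcal V$. If $j=0$, then $v=0$. Otherwise the hypothesis gives $N_c(\delta)\le2$, so $N_c(v)\le3Q+2$. In both cases,
$$N_{s'}(\delta)\le3Q+2n(3Q+2). \tag{19}$$

*All levels.* Choose nested intervals $\mathcal I_j\in\mathcal J_j$ containing $s$, and put $\tau_j=\min(t,\sup\mathcal I_j)$, so that $\tau_0=t$. At level $n$ the subspace is $\mathbb R^n$, which gives $N_s(\theta(\tau_n)-\theta(s))\le4n$. If $\tau_{j+1}<\tau_j$, then $\tau_{j+1}$ starts a child of $\mathcal I_j$, and (19) bounds $N_s(\theta(\tau_j)-\theta(\tau_{j+1}))$. Summing proves the lemma with $K_n=4n+n\big(3Q+2n(3Q+2)\big)$. $\square$

Fix $t_0>0$. For each partition, the detector stores $\hat\theta(c)$ at the left endpoint $c$ of the current interval. It raises an alarm at time $t\ge t_0$ if
$$|r_o(t)|>\kappa_n\quad\text{or}\quad N_c\big(\hat\theta(t)-\hat\theta(c)\big)>2\kappa_n\ \text{ for a stored }c. \tag{20}$$
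Together with the bank, it holds $O(n^2)$ data-dependent numbers. The partitions and norms are determined by the model and $t_0$.

**Theorem 3.** For every observable LTI plant of order $n$, every record and every $t\ge t_0$, the detector (20) has the following properties.

(a) If $\gamma(t)\le1$, there is no alarm up to time $t$.

(b) If $\gamma(t_0)\le1$ and $\gamma(t)>\kappa_n(1+2K_n)$, there is an alarm by time $t$. This threshold is $O(n^4\log^2(2n))$.

**Proof.** Note that $d_s^*(s)=(0,r_o(s))$ and that $\gamma$ is nondecreasing. Part (a) then follows from (16) and (17).

For (b), suppose that there is no alarm up to time $t$. Lemma 6 gives $N_s(\hat\theta(t)-\hat\theta(s))\le2\kappa_nK_n$ for $t_0\le s\le t$. Applying (17) with $c=s$ yields $|d_t^*(s)|\le\kappa_n(1+2K_n)$. For $s<t_0$, the same bound follows from (17) with $c=t_0$ and from $\|d^*_{t_0}\|_\infty\le\kappa_n$. This contradicts (16). $\square$

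## IV. A Worst-Case Example

This section shows that neither the factor $n$ nor the logarithm can be removed from Theorems 1 and 2(a). Half of the states produce a logarithmic overshoot, as in Fejér's example of large Fourier partial sums. The other half repeat it on widely separated time scales.

**Theorem 4.** There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, there are an observable plant (1) of order $n$, a time $T$ and a vector $\ell$ with the following properties.

(a) The signals $\xi$ and $y$ are scalar, $A$ is Hurwitz, $CD\ne0$, and all invariant zeros equal $-1$.

(b) For the target $\ell^Tx(T)$, with $\|d\|_\infty\le1$ and unknown initial state, some linear estimator has worst-case error at most $2$, while the bank has worst-case error at least $c_0n\ln n$.

**Proof.** For a real finite measure $\varphi$ on $[0,\infty)$ with Laplace transform $f$, let $\mathcal T_f$ be convolution by $\varphi$ on $L^2(0,\infty)$. Its adjoint is $(\mathcal T_f^*g)(s)=\int g(s+\sigma)\varphi(d\sigma)$.

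Let $l=\lfloor n/2\rfloor$, and let $\mathcal P$ be the span of $s^je^{-ls}$ for $0\le j<l$. The operator $\mathcal T_f^*$ maps $\mathcal P$ into itself. Its restriction to $\mathcal P$ is a linear function of the first $l$ Taylor coefficients of $f$ at the point $l$. The test function will be
$$g(s)=\frac{l^ls^{l-1}e^{-ls}}{(l-1)!}\in\mathcal P,$$
a probability density with mean $1$ and variance $1/l$.

*1) The logarithm.* Put $\delta=2/\sqrt l$. Let $\varphi$ have density $1/(4(1-s))$ on $\delta<|1-s|<1$, and vanish elsewhere. Then
$$|f(i\omega)|=\frac12\Big|\int_\delta^1\frac{\sin\omega s}s\,ds\Big|\le\frac12\int_0^\pi\frac{\sin s}s\,ds<1.$$
The step response $\varphi([0,s])$ is nonnegative, and equals $\frac14\ln(1/\delta)$ for $|s-1|\le\delta$. Chebyshev's inequality gives
$$\Omega:=\int_0^\infty\mathcal T_f^*g=\int_0^\infty g(s)\,\varphi([0,s])\,ds\ge\frac3{16}\ln\frac1\delta.$$
By Lemma 2, there is a real stable all-pass function $\Theta_1$ of degree $l$ with $\mathcal T_{\Theta_1}^*g=\mathcal T_f^*g$.

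*2) The factor $n$.* For small $\varepsilon>0$, put
$$\Theta(z)=\Theta_1(z)\prod_{j=1}^{n-l}\frac{z-\varepsilon^{2j}}{z+\varepsilon^{2j}},\qquad w=\mathcal T_\Theta\mathcal T_\Theta^*g.$$
As $\varepsilon\to0$, the product tends to one uniformly near $z=l$. Hence $\mathcal T_\Theta^*g\to\mathcal T_f^*g$ in $\mathcal P$.

At the points $z_j=\varepsilon^{2j+1}$, $0\le j\le n-l$, the Laplace transform of $w$ therefore satisfies
$$\hat w(z_j)\to(-1)^j\,\Theta_1(0)\,\Omega,\qquad|\Theta_1(0)|=1.$$
Since $\sum_j|e^{-z_js}-e^{-z_{j-1}s}|\le1$ for $s\ge0$,
$$\int_0^\infty|w|\ge\sum_{j=1}^{n-l}|\hat w(z_j)-\hat w(z_{j-1})|\to2(n-l)\Omega\ge n\Omega.$$
Fix $\varepsilon$ such that $\int_0^\infty|g-w|>n\Omega-2$.

*3) The plant.* The operator $\mathcal T_\Theta$ is an isometry. The orthogonal complement of its range consists of the functions whose Laplace transforms are strictly proper and have the denominator of $\Theta$. This space is $\{Ce^{As}x:x\in\mathbb R^n\}$ for an observable single-output pair with $A$ Hurwitz. The projection of $g$ onto it is $g-w$.

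Let $g_T$ be the projection of $g$ onto the same functions in $L^2[0,T]$. Its coefficients converge to those of $g-w$ as $T\to\infty$. Fix $T$ with $\|g_T\|_1>n\Omega-2$, and define $\ell$ by
$$\ell^Te^{AT}=\int_0^Tg(s)Ce^{As}\,ds.$$

First take $B=0$ and $D=0$. The estimator $\int_0^Tgy$ has error $\int_0^Tg\eta$, of modulus at most one. The bank has error $\int_0^Tg_T\eta$, which equals $\|g_T\|_1$ for $\eta=\operatorname{sign}g_T$.

By observability, there is a vector $D_0$ with
$$C(zI-A)^{-1}D_0=\frac{(z+1)^{n-1}}{\det(zI-A)}.$$
Take $D$ to be a small nonzero multiple of $D_0$, so that (a) holds. The worst-case error of $\int_0^Tgy$ is at most $1+O(|D|)$. For $\xi=0$ and the chosen $\eta$, the error of the bank is continuous in $D$, by the boundary value problem leading to (9). For small $D$, the two errors are thus at most $2$ and at least $n\Omega-2$, respectively. Finally, $\Omega\ge\frac3{32}\ln(l/4)$. $\square$

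The case $D=0$ also settles a question of approximation. Consider the least-squares projection, on an interval, onto the solutions of a scalar homogeneous linear differential equation of order $n$ with real constant coefficients. Its largest possible $L^\infty$ norm has exact order $n\log n$.

## V. Conclusions

For observable continuous-time LTI plants with unknown initial state and known amplitude bounds, the worst-case loss of a least-squares bank of $n+1$ observers against the best estimator has exact order $n\log n$. The upper bound holds throughout the transient and for all linear targets at once. It rests on the identity (11), which fixes a weighted energy of the boundary kernels at the order of the plant. The drift of the adaptive weights also supports early fault detection with $O(n^2)$ data-dependent memory.

The constant in $\kappa_n$ has not been optimized, and the exponent in Theorem 3 is not claimed to be sharp. The gain depends on the ratio of the two amplitude bounds, so the bank does not retain the exactness of an SMO when the noise happens to vanish.
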